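\documentclass{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand\reals{\mathbb{R}}
\newcommand\normal{\mathcal{N}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{Var}
\DeclareMathOperator\cov{Cov}
\DeclareMathOperator\Tr{Tr}

\title{An Elementary Proof of Jacobian Universality in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The size of the gradients in a deep network is governed by the spectral norm of its input-output Jacobian. Dadoun, Hayou, Salam, Seddik and Youssef proved that, at fixed depth and large width, this norm is the same for sparse or weakly correlated weights as for i.i.d.\ Gaussian weights. Their proof rests on the universality theory of Brailovskaya and van Handel. We give a short direct proof that uses only calculus, the Efron--Stein inequality and the textbook bound on the norm of a Gaussian matrix. It also weakens the hypotheses: a factor $\log^4n$ becomes $\log n$ for independent weights, and a factor $\log n$ disappears for correlated weights.
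\end{abstract}

\maketitle

\section{Introduction}

Back-propagation through a ReLU network of width $n$ and depth $L$ multiplies the gradient by weight matrices and by diagonal $0$--$1$ matrices, the \emph{gates}, in alternation. The norm of this product, the Jacobian, indicates whether gradients explode or vanish. Pennington, Schoenholz and Ganguli~\cite{PSG} studied its spectrum for Gaussian and orthogonal weights. Modeling the gates as independent Bernoulli variables, Dadoun, Hayou, Salam, Seddik and Youssef~\cite{DHSSY} showed that its norm is universal over a class of weights that includes pruned and weakly correlated networks.

The proof in~\cite{DHSSY} replaces one layer at a time, and we keep this outer step. The difficulty lies in the replacement of a single layer, for which~\cite{DHSSY} invokes Theorem~2.8 and Proposition~8.2 of Brailovskaya and van Handel~\cite{BvH}. Behind the first of these stand cumulant expansions, trace inequalities and a concentration theory for resolvents. Tropp~\cite{TroppA} gave a more elementary route to the main results of~\cite{BvH}. It uses Stein's method, a matrix difference calculus and the matrix Rosenthal inequality, and it still relies on the concentration argument of~\cite{BvH} to locate the spectrum.

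In this note, we prove the one-layer comparison from scratch in both scenarios of~\cite{DHSSY}:
\begin{itemize}
\item \emph{Independent weights}: we smooth the norm by $\log\Tr\exp$ and exchange the entries one at a time, following Lindeberg's method (see~\cite{Chatterjee}). The second derivative of the smoothed norm is nearly constant over the range of one entry. Hence, if one of the two matrices is first shrunk slightly, every exchange increases the expectation, and there are no error terms to add up. The two matrices play symmetric roles, so this gives the upper and the lower bound at once.
\item \emph{Correlated Gaussian weights}: under the hypothesis of~\cite{DHSSY}, the classical coupling of two Gaussian vectors (see~\cite{DL}) already puts the layer within $o(1)$ of an i.i.d.\ layer in Hilbert--Schmidt norm.
\end{itemize}

The closest earlier argument is in a second paper of Tropp~\cite{TroppB}. It applies Lindeberg's method to $\E\Tr\exp$, using Stahl's deep theorem~\cite{Stahl} that $x\mapsto\Tr e^{A+xB}$ is the Laplace transform of a positive measure. The comparison obtained there is one-sided; Remark~1.5 of~\cite{TroppB} mentions, without proof, a more involved two-sided version for the norm. Our exchange step is a variant of Tropp's. We work with $\E\log\Tr\exp$, which removes the need for exponential concentration, and we use only a bound on the third derivative by the second (Lemma~\ref{lem:curvature}). That bound is not new: it follows from Stahl's theorem, and such bounds are known in optimization as generalized self-concordance~\cite{Bach,LC}. We include a short direct proof.

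All matrices are real. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $|\cdot|$ for the Euclidean norm. For a random matrix $X$, we set
\[
r(X):=\Bigl(\E\max_{i,j}X_{ij}^2\Bigr)^{1/2}.
\]

\section{Jacobian with Gaussian Weights}

Fix $L\ge1$. The gates $D_0,\dots,D_{L-1}$ are independent $n\times n$ diagonal matrices with i.i.d.\ Bernoulli$(1/2)$ diagonal entries. The Jacobian associated with weights $X_1,\dots,X_L$ is
\[
J_X:=X_LD_{L-1}\cdots X_1D_0 .
\]
Let $G$ be an $n\times n$ matrix with i.i.d.\ $\normal(0,2/n)$ entries. The reference Jacobian $J_G$ has as weights independent copies $G_1,\dots,G_L$ of $G$, independent of the gates. We use the standard estimates
\begin{equation}\label{eq:gauss}
\E\|G\|\le2\sqrt2,\qquad r(G)\le g_n:=4\sqrt{\log(2n)/n}.
\end{equation}
The first is \cite[Theorem~7.3.1]{Vershynin}. The second follows from Jensen's inequality, which gives $e^{nr(G)^2/8}\le\sum_{i,j}\E e^{nG_{ij}^2/8}=\sqrt2\,n^2$. Beyond this, we only need to know that $J_G$ does not degenerate.

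\begin{lemma}[Non-degeneracy]\label{lem:lower}
We have $\mathbb P(\|J_G\|\ge1/2)\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $v:=n^{-1/2}(1,\dots,1)$, so that $|D_0v|^2\to1/2$ in probability. For a fixed vector $z$, the variable $|D_lG_lz|^2$ has the law of $|z|^2\cdot\frac2n\sum_{i\le n}b_i\gamma_i^2$, with independent Bernoulli$(1/2)$ variables $b_i$ and standard Gaussian variables $\gamma_i$. By independence and the law of large numbers, each $D_lG_l$ with $1\le l<L$ thus multiplies the squared length by a factor tending to $1$ in probability. Likewise, $G_L$ multiplies it by a factor tending to $2$. Hence $|J_Gv|\to1$ in probability.
\end{proof}

\section{Universality of Jacobian Products}

The following is Theorem~3.1 of~\cite{DHSSY}, where it is proved under the stronger assumptions $r_n\log^4n\to0$ in case (A) and $n^{5/2}\rho_n\log n\to0$ in case (B). The $X_l$ may be coupled with the $G_l$ in any way.

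\begin{theorem}[Fixed depth universality]\label{thm:main}
Fix $L\ge1$. Let $X_1,\dots,X_L$ be $n\times n$ random matrices, independent of each other and of the gates, with centered entries of variance $2/n$. Suppose that either
\begin{enumerate}
\item[(A)] each $X_l$ has independent entries, and $r_n:=(\E\max_{l,i,j}X_{l,ij}^2)^{1/2}$ satisfies $r_n\log n\to0$; or
\item[(B)] each $X_l$ has jointly Gaussian entries, and $\rho_n:=\max_l\max_{(i,j)\ne(i',j')}|\cov(X_{l,ij},X_{l,i'j'})|$ satisfies $n^{5/2}\rho_n\to0$.
\end{enumerate}
Then
\[
\frac{\|J_X\|}{\|J_G\|}\xrightarrow[n\to\infty]{\mathbb P}1 .
\]
\end{theorem}

Once all layers but one are frozen, the task is to compare $\|UXV\|$ with $\|UGV\|$ for deterministic $U,V$. Lemmas~\ref{lem:curvature} and~\ref{lem:exchange} compare expectations when the entries are bounded, and they are the heart of the proof. Lemma~\ref{lem:routine} handles fluctuations and unbounded entries, and Lemma~\ref{lem:layer} collects the result for one layer.

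\begin{lemma}[Curvature of the soft maximum]\label{lem:curvature}
Let $A,B$ be symmetric $d\times d$ matrices with $\|B\|\le1$, and let $\psi(x):=\log\Tr e^{A+xB}$. Then $|\psi'''|\le12\,\psi''$. Consequently, for all $x\in\reals$,
\begin{equation}\label{eq:curvature}
e^{-12|x|}\,\psi''(0)\le\psi''(x)\le e^{12|x|}\,\psi''(0).
\end{equation}
\end{lemma}

\begin{proof}
The first claim says that $e^{12x}\psi''(x)$ is nondecreasing and $e^{-12x}\psi''(x)$ is nonincreasing, which gives~\eqref{eq:curvature}. Since $A$ is arbitrary, it suffices to prove that claim at $x=0$. We may take $A$ diagonal, with entries $a_1\ge\dots\ge a_d$.

As $\psi'(0)=\Tr(Be^A)/\Tr e^A$ lies in $[-1,1]$, the matrix $M:=B-\psi'(0)I$ satisfies $\|M\|\le2$. Put
\[
\Phi(x):=\Tr e^{A+xM}=e^{\psi(x)-x\psi'(0)} .
\]
The last exponent has zero derivative at $0$, so $\Phi''(0)=\Phi(0)\psi''(0)$ and $\Phi'''(0)=\Phi(0)\psi'''(0)$. We must therefore show that $|\Phi'''(0)|\le12\,\Phi''(0)$.

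Let $\Delta:=\{(s,t):s,t\ge0,\ s+t\le1\}$. Inserting Duhamel's expansion
\[
e^{A+xM}=e^A+x\int_0^1e^{(1-s)A}Me^{sA}\,ds+x^2\int_\Delta e^{(1-s-t)A}Me^{sA}Me^{tA}\,ds\,dt+O(x^3)
\]
into $\Phi'(x)=\Tr(e^{A+xM}M)$, we find
\[
\Phi''(0)=\sum_{i,j}e^{a_i}M_{ij}^2\int_0^1e^{-s(a_i-a_j)}\,ds,
\qquad
\Phi'''(0)=2\sum_{i,j,k}w_{ijk},
\]
where
\[
w_{ijk}:=M_{ij}M_{jk}M_{ki}\int_\Delta e^{(1-s-t)a_i+sa_j+ta_k}\,ds\,dt .
\]
The term $w_{ijk}$ is unchanged by cyclic shifts of its indices. Shifting each triple so that the first occurrence of its smallest index comes first gives
\[
\Phi'''(0)=2\sum_i\Bigl(\sum_{j\ge i,\,k\ge i}w_{ijk}+\sum_{j\ge i,\,k>i}w_{ijk}+\sum_{j>i,\,k>i}w_{ijk}\Bigr).
\]
Fix $i$, and let $v_s\in\reals^d$ have $j$-th coordinate $M_{ij}e^{-s(a_i-a_j)}\mathbf 1_{\{j\ge i\}}$. The first inner sum equals $e^{a_i}\int_\Delta\langle v_s,Mv_t\rangle\,ds\,dt$. The other two have the same form, with the $i$-th coordinate of one or both vectors set to zero. So each of the three is at most, in absolute value,
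\[
2e^{a_i}\Bigl(\int_0^1|v_s|\,ds\Bigr)^2
\le2e^{a_i}\int_0^1|v_s|^2\,ds
\le2\sum_{j\ge i}e^{a_i}M_{ij}^2\int_0^1e^{-s(a_i-a_j)}\,ds .
\]
The last step uses $e^{-2s(a_i-a_j)}\le e^{-s(a_i-a_j)}$ for $j\ge i$. Summed over $i$, the right-hand side is at most $2\Phi''(0)$. Thus $|\Phi'''(0)|\le2\cdot3\cdot2\,\Phi''(0)$.
\end{proof}

\begin{lemma}[Monotone exchange]\label{lem:exchange}
Let $X,Y$ be $n\times n$ random matrices, each with independent centered entries of variance $2/n$ that are bounded by $\varepsilon$ in absolute value. Let $U,V$ be deterministic with $\|U\|,\|V\|\le1$. Then, for every $\theta>0$,
\[
e^{-12\theta\varepsilon}\,\E\|UXV\|\le\E\|UYV\|+\frac{\log(2n)}\theta .
\]
\end{lemma}

\begin{proof}
For an $n\times n$ matrix $W$, define
\[
F(W):=\log\Tr\exp\begin{pmatrix}0&UWV\\(UWV)^\top&0\end{pmatrix}.
\]
The largest of the $2n$ eigenvalues of the block matrix is $\|UWV\|$, so
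\begin{equation}\label{eq:softmax}
\|UWV\|\le F(W)\le\|UWV\|+\log(2n).
\end{equation}
Let $\lambda:=e^{-12\theta\varepsilon}$. With all entries of $W$ but the $(i,j)$-th frozen, $F$ is a function $\psi$ of that entry as in Lemma~\ref{lem:curvature}, because $\|Ue_ie_j^\top V\|\le1$. By~\eqref{eq:curvature}, we have $\lambda\psi''(0)\le\psi''\le\lambda^{-1}\psi''(0)$ on $[-\theta\varepsilon,\theta\varepsilon]$. As the entries are centered with variance $2/n$, Taylor's formula gives
\[
\E\psi(\lambda\theta X_{ij})
\le\psi(0)+\lambda^{-1}\psi''(0)\frac{\lambda^2\theta^2}{n}
=\psi(0)+\lambda\psi''(0)\frac{\theta^2}{n}
\le\E\psi(\theta Y_{ij}).
\]
Take $X$ and $Y$ independent, and turn $\lambda\theta X$ into $\theta Y$ one entry at a time. By the last display, applied conditionally on the other entries, no step decreases the expectation of $F$. Hence $\E F(\lambda\theta X)\le\E F(\theta Y)$. Now apply~\eqref{eq:softmax} and divide by $\theta$.
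\end{proof}

The next lemma consists of two standard arguments. The first uses the Efron--Stein inequality \cite[Theorem~3.1]{BLM}: if $Z$ is a square-integrable function of independent variables, and $Z^{(k)}$ is its value after the $k$-th variable is replaced by an independent copy, then $\var Z\le\sum_k\E(Z-Z^{(k)})_+^2$.

\begin{lemma}[Fluctuations and truncation]\label{lem:routine}
Let $X$ be an $n\times n$ random matrix with independent centered entries of variance $2/n$, and let $r\ge r(X)$.
\begin{enumerate}
\item[(i)] If $U,V$ are deterministic with $\|U\|,\|V\|\le1$, then $\var\|UXV\|\le4r^2$.
\item[(ii)] One can couple $X$ with a matrix $\widetilde X$ having independent centered entries of variance $2/n$, bounded by $4r$ in absolute value, so that $\E\|X-\widetilde X\|\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x,y$ be unit vectors with $\|UXV\|=\langle x,UXVy\rangle$, and put $u:=U^\top x$ and $v:=Vy$. Let $X'$ be an independent copy of $X$. Replacing $X_{ij}$ by $X'_{ij}$ lowers the norm by at most $|u_iv_j(X_{ij}-X'_{ij})|$. Since $|u|,|v|\le1$, the squares of these numbers sum to at most $\max_{i,j}(X_{ij}-X'_{ij})^2$, whose mean is at most $4r^2$.

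(ii) Let $T_{ij}:=X_{ij}\mathbf 1_{\{|X_{ij}|>2r\}}$. Let $\Omega_{ij}$ be the event that all entries other than $X_{ij}$ lie in $[-2r,2r]$. It is independent of $T_{ij}$, and has probability at least $3/4$ by Markov's inequality. At most one of the variables $T_{ij}\mathbf 1_{\Omega_{ij}}$ is nonzero, so
\[
\frac34\sum_{i,j}\E T_{ij}^2\le\E\sum_{i,j}T_{ij}^2\mathbf 1_{\Omega_{ij}}\le r^2 .
\]
The variance of $X_{ij}-T_{ij}$ is $2/n-\tau_{ij}^2$, where $\tau_{ij}:=(\E T_{ij}^2+(\E T_{ij})^2)^{1/2}$. In particular, $|\E T_{ij}|\le\tau_{ij}\le\sqrt{2/n}\le r$. With fresh independent uniform signs $\xi_{ij}$, the variables
\[
\widetilde X_{ij}:=X_{ij}-T_{ij}+\E T_{ij}+\tau_{ij}\xi_{ij}
\]
are therefore independent, centered, of variance $2/n$ and bounded by $4r$. Finally,
\[
\E\|X-\widetilde X\|_{\HS}^2=\sum_{i,j}\bigl(\var T_{ij}+\tau_{ij}^2\bigr)=2\sum_{i,j}\E T_{ij}^2\le4r^2 .\qedhere
\]
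\end{proof}

\begin{lemma}[One-layer universality]\label{lem:layer}
Under (A) or (B), there is a sequence $\eta_n\to0$ such that, for all large $n$, every $X\in\{X_1,\dots,X_L\}$ and all deterministic $n\times n$ matrices $U,V$,
\begin{equation}\label{eq:layer}
\E\bigl|\,\|UXV\|-\E\|UGV\|\,\bigr|\le\eta_n\|U\|\|V\| .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, we may assume that $\|U\|=\|V\|=1$.

\emph{Case (A).} Let $r:=\max(r_n,g_n)$ and $\delta:=\sqrt{r\log(2n)}$. Both tend to $0$. Take $\widetilde X$ and $\widetilde G$ from Lemma~\ref{lem:routine}(ii), and put $a:=\E\|U\widetilde XV\|$ and $b:=\E\|U\widetilde GV\|$. Lemma~\ref{lem:exchange}, applied in both directions with $\varepsilon=4r$ and $\theta=\log(2n)/\delta$, gives
\[
e^{-48\delta}b-\delta\le a\le e^{48\delta}(b+\delta).
\]
Since $b\le2\sqrt2+2r$ by~\eqref{eq:gauss}, we get $|a-b|\le C\delta$ for large $n$, with $C$ an absolute constant. By Lemma~\ref{lem:routine}(ii), $a$ is within $2r$ of $\E\|UXV\|$, and $b$ is within $2r$ of $\E\|UGV\|$. By Lemma~\ref{lem:routine}(i), $\|UXV\|$ is within $2r$ of its mean in $L^1$. So~\eqref{eq:layer} holds with $\eta_n=C\delta+6r$.

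\emph{Case (B).} View $X$ as a vector in $\reals^{n^2}$. Let $\Sigma$ be its covariance matrix, with eigenvalues $\mu_k\ge0$, and let $\sigma:=\sqrt{2/n}$. As~\eqref{eq:layer} depends only on the laws of $X$ and $G$, we may take $X=\Sigma^{1/2}\gamma$ and $G=\sigma\gamma$ for a single standard Gaussian vector $\gamma$. The matrix $\Sigma-\sigma^2I$ has $n^4$ entries, each at most $\rho_n$ in absolute value. Therefore
\[
\E\|X-G\|_{\HS}^2=\sum_k(\sqrt{\mu_k}-\sigma)^2
\le\sum_k\frac{(\mu_k-\sigma^2)^2}{\sigma^2}
=\frac n2\,\|\Sigma-\sigma^2I\|_{\HS}^2\le n^5\rho_n^2 .
\]
Together with Lemma~\ref{lem:routine}(i) for $G$, this gives~\eqref{eq:layer} with $\eta_n=n^{5/2}\rho_n+2g_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $U=V=I$ in~\eqref{eq:layer} shows that $\E\|X_l\|\le2\sqrt2+\eta_n\le3$ for large $n$. Let $G_1',\dots,G_L'$ be copies of $G$, independent of each other and of everything else, and let $\E'$ denote expectation over these copies only. For $0\le l\le L$, set
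\[
Z_l:=\E'\bigl\|(X_LD_{L-1})\cdots(X_{l+1}D_l)\,(G'_lD_{l-1})\cdots(G'_1D_0)\bigr\| .
\]
Then $Z_0=\|J_X\|$, while $Z_L=\E[\,\|J_G\|\mid D_0,\dots,D_{L-1}]$ does not involve the $X_l$.

The products in $Z_{l-1}$ and $Z_l$ have the form $UX_lV$ and $UG'_lV$, with the same pair $(U,V)$, which is independent of $(X_l,G_l')$. Together, $U$ and $V$ consist of gates, of norm at most $1$, and of $L-1$ independent weight matrices. Jensen's inequality and~\eqref{eq:layer}, applied conditionally on $(U,V)$, give
\[
\E|Z_{l-1}-Z_l|\le\eta_n\E\bigl[\|U\|\|V\|\bigr]\le3^{L-1}\eta_n .
\]
Summing over $l$, we obtain $\E\bigl|\|J_X\|-Z_L\bigr|\to0$. The weights $G_1,\dots,G_L$ themselves satisfy (A), by~\eqref{eq:gauss}, so also $\E\bigl|\|J_G\|-Z_L\bigr|\to0$. Hence $\E\bigl|\|J_X\|-\|J_G\|\bigr|\to0$. By Lemma~\ref{lem:lower}, we may divide by $\|J_G\|$, and the theorem follows.
\end{proof}

\section{Jacobian in Sparse Networks and with Dependent Weights}

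The weaker hypotheses widen the range of the applications in~\cite{DHSSY}. Let $W_1,\dots,W_L$ be independent copies of $G$, and let $B_1,\dots,B_L$ be $0$--$1$ masks that keep each weight with probability $1-s_n$. In \emph{random pruning}, the mask entries are i.i.d.\ and independent of the weights. In \emph{magnitude-based pruning}, $B_{l,ij}=\mathbf 1_{\{|W_{l,ij}|>t_n\}}$ for a deterministic threshold $t_n$. Weights and masks are independent of the gates.

\begin{corollary}[Rescaled pruning]
For either method, let $q_n:=\frac n2\E[B_{l,ij}W_{l,ij}^2]$ and $X_{l,ij}:=q_n^{-1/2}B_{l,ij}W_{l,ij}$. If $n(1-s_n)/\log^3n\to\infty$, then $\|J_X\|/\|J_G\|\to1$ in probability.
\end{corollary}

\begin{proof}
The entries are independent and symmetric, with variance $2/n$. For random pruning, $q_n=1-s_n$. For magnitude-based pruning, $q_n\ge1-s_n$, because conditioning on $|W_{l,ij}|>t_n$ can only increase the second moment. By~\eqref{eq:gauss}, $r_n^2\le Lg_n^2/(1-s_n)=o(\log^{-2}n)$, so (A) holds.
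\end{proof}

For random pruning, \cite{DHSSY} requires $\log^9n$ in place of $\log^3n$. For dependent Gaussian weights, condition (B) allows correlations of size $o(n^{-3/2})$, compared with $o(n^{-3/2}/\log n)$ there.

\section{Conclusion and Limitations}

Universality of the Jacobian norm follows from a derivative inequality and Taylor's formula for independent weights, and from a coupling for correlated Gaussian weights. The argument is short because it follows only the largest singular value. Unlike~\cite{BvH,TroppA}, it says nothing about the rest of the spectrum. As in~\cite{DHSSY}, the depth is fixed and the gates are modeled as independent of the weights. We do not claim that conditions (A) and (B) are optimal.

\begin{thebibliography}{99}

\bibitem{Bach}
F.~Bach, \emph{Self-concordant analysis for logistic regression}, Electron. J. Stat. \textbf{4} (2010), 384--414.

\bibitem{BLM}
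S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{BvH}
T.~Brailovskaya and R.~van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. \textbf{34} (2024), 1734--1838.

\bibitem{Chatterjee}
S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006), 2061--2076.

\bibitem{DHSSY}
B.~Dadoun, S.~Hayou, H.~Salam, M.~E.~A.~Seddik and P.~Youssef, \emph{On the stability of the Jacobian matrix in deep neural networks}, arXiv:2506.08764.

\bibitem{DL}
D.~C.~Dowson and B.~V.~Landau, \emph{The Fr\'echet distance between multivariate normal distributions}, J. Multivariate Anal. \textbf{12} (1982), 450--455.

\bibitem{LC}
Y.-H.~Li and V.~Cevher, \emph{Convergence of the exponentiated gradient method with Armijo line search}, J. Optim. Theory Appl. \textbf{181} (2019), 588--607.

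\bibitem{PSG}
J.~Pennington, S.~S.~Schoenholz and S.~Ganguli, \emph{Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice}, Advances in Neural Information Processing Systems \textbf{30} (2017).

\bibitem{Stahl}
H.~R.~Stahl, \emph{Proof of the BMV conjecture}, Acta Math. \textbf{211} (2013), 255--290.

\bibitem{TroppB}
J.~A.~Tropp, \emph{Comparison theorems for the extreme eigenvalues of a random symmetric matrix}, arXiv:2603.04365.

\bibitem{TroppA}
J.~A.~Tropp, \emph{Universality laws for random matrices via exchangeable counterparts}, arXiv:2603.05803.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
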